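\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\M}{\mathcal M}
\newcommand{\Rt}{\mathcal R}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\Id}{\mathrm{Id}}

\title[Variance estimation from a band of multipoles]{Variance Function Estimation on the Sphere from a Narrow Band of Multipoles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In heteroskedastic regression on the sphere $\Sd$, the empirical harmonic coefficients of high degree are usually discarded as noise. This paper asks how well the variance function can be recovered from them. Out of $N$ observations, we keep only the design and the $n\le N$ coefficients of $W$ consecutive multipoles. When the mean has little energy in this band, we determine the minimax $L^p$-risk over Besov balls up to logarithmic factors, and up to constants for a range of losses. An adaptive needlet estimator attains the rate up to logarithmic factors. One multipole allows consistent estimation if and only if $n^2/N\to\infty$. Two adjacent multipoles suffice however large $N$ is, through an inverse problem with degree of ill-posedness $1/2$. On $\mathbb S^2$, for $W\ge2$, we also remove the energy condition and find the exact order of the $L^2$-risk. The least favourable means are then random superpositions of Gaussian beams.\\
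\textbf{Keywords:} Variance function, Spherical harmonics, Needlets, Aliasing, Inverse problems, Minimax rate.\\
\textbf{2020 MSC:} 62G08, 62G20, 62R30, 33C55
\end{abstract}

\maketitle

\section{Introduction}

Spherical data in cosmology and geophysics are often stored and analysed as harmonic coefficients, and their noise level usually varies with position. A basic model for such data is
\begin{equation}\label{eq:model}
Y_i=g(X_i)+\sqrt{V(X_i)}\,\varepsilon_i,\qquad i=1,\dots,N,
\end{equation}
with locations $X_i$ uniform on $\Sd$. Durastanti and Shevchenko \cite{DS} estimate the variance function through the identity $V=h-g^2$, where $h(x)=\E[Y_1^2\mid X_1=x]$. They threshold the needlet coefficients of the responses to recover $g$, and those of the squared responses to recover $h$. They also observe that the covariance of the first set of coefficients depends on the local noise level, which complicates the choice of thresholds.

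We use this dependence as a source of information. The needlet coefficients of one level are linear functions of the harmonic coefficients in one band of degrees, and at fine levels thresholding sets nearly all of them to zero. \emph{Can $V$ be recovered from one such band, without access to the responses, and how narrow may the band be?}

The minimax theory of variance estimation was developed in \cite{WBCL,CW} for fixed designs and in \cite{SGWH} for random designs; see \cite{AL} for recent work on constant variance. Its estimators square individual responses or local differences of them, which is impossible here. Three other lines of work are closer to our question. In cosmology, modulation fields are reconstructed by quadratic estimators that couple different multipoles \cite{PUBB,HL}. One of our statistics is of this type, but we know of no nonparametric optimality theory for such estimators. In spectral geometry, the compression of a multiplication operator to an eigenspace is known to be governed by averages over great circles \cite{Wei,Uri}, which explains the ill-posedness found below. In coherent imaging, Xing, Jana and Maleki \cite{XJM} estimate $N$ noise amplitudes from $n$ measurements taken with an i.i.d.\ Gaussian matrix. Over classes with polynomial covering numbers, they find the effective sample size $n^2/N$.

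We show that a band of $W$ multipoles, containing $n$ coefficients, determines the component of $V$ at frequency $T$ with effective sample size
\[
\max\Bigl\{\,n\min(1,W/T)\,\mathbf 1_{\{W\ge2\}},\ \ n^2/N\Bigr\}.
\]
The first term comes from the coupling of multipoles, and may be far larger than the value for a Gaussian matrix. The second comes from the aliasing produced by the random design. We construct a statistic for each mechanism, combine the two in an adaptive estimator (Theorem~\ref{thm:upper}), and prove the corresponding lower bound (Theorem~\ref{thm:lower}). These results hold in every dimension $d\ge2$, provided that the mean has little energy in the band. On $\mathbb S^2$ we then determine the cost of dropping that condition (Theorem~\ref{thm:mean}).

\subsubsection*{Plan of the paper}
Section~\ref{sec:back} recalls needlets and states two results on compressions to a band. Section~\ref{sec:frame} describes the experiment and the estimator. Section~\ref{sec:rates} gives the rates, and Section~\ref{sec:proofs} contains all proofs.

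\section{Background and preliminary results}\label{sec:back}

\subsubsection*{Notation}
Let $d\ge2$ and let $\mathrm dx$ be the uniform probability measure on $\Sd$. The space $\mathcal H_\ell$ of harmonics of degree $\ell$ has dimension $Z_\ell\simeq(\ell+1)^{d-1}$ and a real orthonormal basis $(Y_{\ell,m})_m$. The projection $P_\ell$ onto it has kernel $Z_\ell G_\ell(\langle x,y\rangle)$, where $G_\ell=C^{(\lambda)}_\ell/C^{(\lambda)}_\ell(1)$ is the normalized Gegenbauer polynomial and $\lambda=(d-1)/2$. A function is identified with the operator of multiplication by it. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|_\op$, $\|\cdot\|_\HS$ and $\|\cdot\|_\tr$. Constants in $\lesssim$ and $\simeq$ never depend on the sample size, the band or the resolution level.

\subsection{Needlet frames and Besov spaces}
The following facts can be found in \cite{NPWa,NPWb,BKMP}. If $b$ is smooth, compactly supported and constant near $0$, then for $T\ge1$
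\begin{equation}\label{eq:loc}
\Psi_{b,T}(x,y):=\sum_\ell b(\ell/T)Z_\ell G_\ell(\langle x,y\rangle)
\quad\text{satisfies}\quad
|\Psi_{b,T}(x,y)|\lesssim \frac{T^d}{(1+T\operatorname{dist}(x,y))^{d+1}} .
\end{equation}
Let $(\psi_{j,k})$ be the tight needlet frame with dilation $2$, with the constant function included at level $0$. Level $j$ consists of $O(2^{jd})$ polynomials of degree less than $2^{j+1}$. They satisfy $\|\psi_{j,k}\|_2\le1$ and
\begin{equation}\label{eq:synth}
\Bigl\|\sum_k a_k\psi_{j,k}\Bigr\|_p\lesssim 2^{jd(1/2-1/p)}\|a\|_{\ell^p},\qquad 1\le p\le\infty .
\end{equation}
Write $f_{j,k}=\langle f,\psi_{j,k}\rangle$. The norm of $f$ in $B^\beta_{r,q}$ is the $\ell^q$-norm in $j$ of $2^{j(\beta+d/2-d/r)}\|(f_{j,k})_k\|_{\ell^r}$. Polynomials of degree at most $T$ satisfy $\|f\|_{B^\beta_{r,q}}\lesssim T^\beta\|f\|_r$. We also use the standard fact that, for $\beta>d/r$, this space is an algebra embedded in $L^\infty$.

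\subsection{Compressions to a band}
Fix integers $1\le W\le L$, and let
\[
\Lambda=\{L,\dots,L+W-1\},\qquad P=\sum_{\ell\in\Lambda}P_\ell,\qquad n=\sum_{\ell\in\Lambda}Z_\ell\simeq WL^{d-1}.
\]
The kernel $K$ of $P$ satisfies $K(x,x)=\int K(x,y)^2\,\mathrm dy=n$. Hence $|K|\le n$, and
\begin{equation}\label{eq:nik}
\|f\|_\infty\le\sqrt n\,\|f\|_2\quad\text{whenever } Pf=f.
\end{equation}
The \emph{coupling operator} of the band is $\M f(x)=\int K(x,y)^2f(y)\,\mathrm dy$. The kernel of $PfP$ equals $\M f$ on the diagonal, and
\begin{equation}\label{eq:HS}
\|PfP\|_\HS^2=\langle f,\M f\rangle .
\end{equation}
By the Funk--Hecke formula, $\M$ acts on $\mathcal H_\nu$ as the scalar
\[
\mu_\nu=\sum_{\ell,\ell'\in\Lambda}c(\ell,\ell',\nu),\qquad
c(\ell,\ell',\nu)=Z_\ell Z_{\ell'}\int (G_\ell G_{\ell'}G_\nu)(x_1)\,\mathrm dx .
\]
Likewise, $\|P_{\ell'}fP_\ell\|_\HS^2=\sum_\nu c(\ell,\ell',\nu)\|P_\nu f\|_2^2$.

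\begin{lemma}[Spectrum of the coupling operator]\label{lem:spec}
For all $\nu$ we have $0\le\mu_\nu\le n$. If $W=1$ and $\nu$ is odd, then $\mu_\nu=0$. In all other cases with $\nu\le L$,
\[
\mu_\nu\simeq n\min\Bigl(1,\frac W{\nu+1}\Bigr),\qquad
\max_{\ell\in\Lambda}\frac1{Z_\ell}\sum_{\ell'\in\Lambda}c(\ell,\ell',\nu)\lesssim\frac{\mu_\nu}n .
\]
\end{lemma}

The next lemma supplies perturbations of $V$ that a mean of small energy can imitate. They are ridges along an arc of a great circle.

\begin{lemma}[Ridges have small trace norm]\label{lem:ridge}
Let $d=2$, $\beta>0$, $T\ge1$ and $w=\min(W,T)$. Suppose that $T\le W$ or $T^7\le9L^2W$. Then there is a smooth real function $f_0$ with
\[
\|f_0\|_2\simeq(Tw)^{-1/2},\qquad \|f_0\|_{B^\beta_{2,q}}\lesssim T^\beta\|f_0\|_2,\qquad \|Pf_0P\|_\tr\lesssim nT^{-2}.
\]
\end{lemma}

\section{Statistical framework and estimation procedure}\label{sec:frame}

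\subsection{The stochastic model}
In \eqref{eq:model}, the $X_i$ are i.i.d.\ and uniform. The errors are i.i.d., independent of the design, centered, of unit variance and sub-Gaussian with a fixed constant. We assume $n\le N$. \emph{Every estimator is a function of $X_1,\dots,X_N$ and of the $n$ numbers}
\[
\widehat a_{\ell,m}=\frac1N\sum_{i=1}^NY_i\,Y_{\ell,m}(X_i),\qquad \ell\in\Lambda,\quad 1\le m\le Z_\ell .
\]
Fix $R>0$, $1\le r,q\le\infty$ and $\beta>d/r$. Let $\mathcal V$ be the set of functions $V\ge1/2$ with $\|V-1\|_{B^\beta_{r,q}}\le R$, and let
\[
\mathcal F=\bigl\{(g,V):\ V\in\mathcal V,\ \ \|g\|_{B^\beta_{r,q}}\le R,\ \ N\|Pg\|_2^2\le R^2\bigr\}.
\]
The last condition says that the band consists essentially of noise. It holds, for example, if $g$ has degree less than $L$. We fix a constant $C_0$ that bounds $|g|$ and $V$ on $\mathcal F$.

\subsection{Needlet-based estimation procedure}
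The data determine the band-passed field
\[
F(x)=\frac Nn\sum_{\ell\in\Lambda}\sum_m\widehat a_{\ell,m}Y_{\ell,m}(x)=\frac1n\sum_{i=1}^NY_iK(x,X_i).
\]
With this normalization, $F(X_i)$ equals $Y_i$ plus interference from the other observations. Put
\[
I_j^{\rm c}=n\min(1,W2^{-j})\mathbf 1_{\{W\ge2\}},\qquad I^{\rm a}=\frac{n^2}N,\qquad I_j=\max(I_j^{\rm c},I^{\rm a}),\qquad \mathcal L=\log(e+I_0).
\]
Let $J$ be the first $j\ge0$ for which $2^{jd}>I_j$ or $2^{j+1}>L$. Below, $\psi$ is a polynomial of degree less than $L$.

\smallskip\noindent\textbf{Step 1: the mean.} Estimate $\langle g,\psi\rangle$ by $\widetilde g(\psi)=N^{-1}\sum_i\psi(X_i)F(X_i)$.

\smallskip\noindent\textbf{Step 2: the second moment, by coupling.} If $W\ge2$, estimate $\langle h,\psi\rangle$, where $h=g^2+V$, by
\[
\widetilde h^{\rm c}(\psi)=\frac{n^2}N\int(\M^{-1}\psi)\,F^2\,\mathrm dx .
\]

\noindent\textbf{Step 3: the second moment, by aliasing.} Compare $F^2$ at the design points with $F^2$ elsewhere:
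\[
\widetilde h^{\rm a}(\psi)=\frac1N\sum_{i=1}^N\psi(X_i)F(X_i)^2-\frac{N-1}N\int\psi F^2\,\mathrm dx .
\]

\noindent\textbf{Step 4: thresholding and synthesis.} For $j<J$, let $\widetilde g_{j,k}=\widetilde g(\psi_{j,k})$. Let $\widetilde h_{j,k}$ be $\widetilde h^{\rm c}(\psi_{j,k})$ if $I_j^{\rm c}\ge I^{\rm a}$, and $\widetilde h^{\rm a}(\psi_{j,k})$ otherwise. With $\tau_j=\kappa\mathcal L^4I_j^{-1/2}$, set
\[
\widehat h=\sum_{j<J}\sum_k\widetilde h_{j,k}\,\mathbf 1\{|\widetilde h_{j,k}|\ge\tau_j\}\,\psi_{j,k}.
\]
Define $\widehat g$ in the same way and clip it to $[-C_0,C_0]$. Following the decomposition of \cite{DS}, let $\widehat V$ be $\widehat h-\widehat g^{\,2}$, clipped to $[0,C_0]$.

\begin{proposition}[Moment bounds]\label{prop:mom}
Let $(g,V)\in\mathcal F$, $j<J$ and $\psi=\psi_{j,k}$. Uniformly in $m\ge3$,
\[
\|\widetilde g(\psi)-g_{j,k}\|_{L^m(\mathbb P)}\lesssim\frac{m^4}{\sqrt n},\qquad
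\|\widetilde h^{\rm a}(\psi)-h_{j,k}\|_{L^m(\mathbb P)}\lesssim\frac{m^4}{\sqrt{I^{\rm a}}},
\]
and, if $W\ge2$, $\|\widetilde h^{\rm c}(\psi)-h_{j,k}\|_{L^m(\mathbb P)}\lesssim m^4(I_j^{\rm c})^{-1/2}$.
\end{proposition}

\section{Rates of convergence for variance estimation}\label{sec:rates}

For $1\le p\le\infty$, put $\beta'=\beta-d(1/r-1/p)_+$. Let $\theta=1$ if $p\le r$, and $\theta=r/p$ otherwise. The rate is
\[
\Rt=\sup_{j\ge0}\Rt_j,\qquad
\Rt_j=\min\bigl\{t_j,\ t_j^{1-\theta}2^{-j\beta\theta},\ 2^{-j\beta'}\bigr\},\qquad t_j=\bigl(2^{jd}/I_j\bigr)^{1/2}.
\]
For $p\le r$, balancing $t_j$ against $2^{-j\beta}$ gives
\begin{equation}\label{eq:explicit}
\Rt\simeq
\begin{cases}
\min\Bigl\{1,\ (n^2/N)^{-\frac\beta{2\beta+d}}\Bigr\},&W=1,\\[2mm]
n^{-\frac\beta{2\beta+d}}+\min\Bigl\{(nW)^{-\frac\beta{2\beta+d+1}},\ (n^2/N)^{-\frac\beta{2\beta+d}}\Bigr\},&W\ge2.
\end{cases}
\end{equation}

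\subsection{Upper bounds}

\begin{theorem}[Upper risk bounds]\label{thm:upper}
\emph{(i)} If the constant $\kappa$ is large enough, then for every $1\le p\le\infty$,
\[
\sup_{(g,V)\in\mathcal F}\E\|\widehat V-V\|_p\lesssim\mathcal L^5\,\Rt .
\]
\emph{(ii)} Let $p\le r$ and $p<\infty$. If thresholding is replaced by keeping exactly the levels $j<J$ with $t_j\le2^{-j\beta}$, then the risk is $\lesssim\Rt$.
\end{theorem}

The estimator in (i) is adaptive, since its tuning depends only on $d$, $R$, $C_0$ and the sub-Gaussian constant. Also $\mathcal L\lesssim\log(e+1/\Rt)$, because $I_j\ge2^{-j}I_0$.

\subsection{Lower bounds}

The two mechanisms account for all the information in the band.

\begin{proposition}[Information bound]\label{prop:KL}
Let the errors be Gaussian and $g=0$. If $V,V'$ take values in $[3/4,5/4]$ and $f=V-V'$, then the laws of the data satisfy
\[
\mathrm{KL}(\mathbb P_V,\mathbb P_{V'})\lesssim\langle f,\M f\rangle+\frac{n^2}N\|f\|_2^2 .
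\]
\end{proposition}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let the errors be Gaussian and let $L$ exceed a fixed constant. Even if $g=0$ is known, for every $1\le p\le\infty$,
\[
\inf_{\widetilde V}\sup_{V\in\mathcal V}\E\|\widetilde V-V\|_p\gtrsim\Rt .
\]
\end{theorem}

\subsubsection*{Discussion of the phases}
For $p\le r$, formula \eqref{eq:explicit} distinguishes three cases.
\begin{itemize}
\item \textbf{One multipole.} Coupling does not detect the odd part of $V$, so only aliasing can recover it. Uniform consistency is possible if and only if $n^2/N\to\infty$. On $\mathbb S^2$, this means $L/\sqrt N\to\infty$.
\item \textbf{Narrow bands.} For $W=2$, the rate $n^{-\beta/(2\beta+d+1)}$ is attainable for every $N\ge n$. Aliasing improves on it only when $N/n\ll n^{1/(2\beta+d+1)}$.
\item \textbf{Wide bands.} If $W\gtrsim n^{1/(2\beta+d)}$, the rate is $n^{-\beta/(2\beta+d)}$, the usual rate for $n$ raw observations.
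\end{itemize}
A further phase occurs when $\frac{2\beta+d+1}{d+1}<\frac pr<\frac{2\beta+d}d$. The middle term of $\Rt_j$ then increases for $W\le2^j\le NW/n$ and decreases afterwards. The hardest frequency can therefore be $NW/n$, where aliasing takes over from coupling.

\begin{remark}[Withheld design]
The statistic $\widetilde h^{\rm c}$ does not use the locations. For $g=0$, two adjacent multipoles therefore suffice even if the design is withheld. One multipole then never suffices, since for symmetric errors $V(x)$ and $V(-x)$ give its coefficients the same law.
\end{remark}

\subsection{The effect of a mean with energy in the band}
We now take $d=p=r=2$ and impose only smoothness on $g$.

\begin{theorem}[Exact rate on $\mathbb S^2$]\label{thm:mean}
Let $\alpha\ge\beta>1$ and $W\ge2$, and let $L$ exceed a fixed constant. Put
\[
\delta=\min\Bigl\{1,\frac N{nL^{2\alpha}}\Bigr\},\qquad
\mathcal E=\max\Bigl\{\delta^{\frac\beta{\beta+1}},\ (\delta^2/W)^{\frac\beta{2\beta+3}}\Bigr\}.
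\]
For Gaussian errors,
\[
\inf_{\widetilde V}\ \sup_{\|g\|_{B^\alpha_{2,q}}\le R,\ V\in\mathcal V}\E\|\widetilde V-V\|_2\simeq\Rt+\mathcal E .
\]
The upper bound also holds for sub-Gaussian errors.
\end{theorem}

Thus the mean leaves the rate unchanged if and only if $N\lesssim L^{2\alpha}\sqrt n$. For a fixed band the rate deteriorates as $N$ grows, because averaging suppresses the noise that carries the information on $V$.

\begin{remark}[Scope]
For $p>r$ or $p=\infty$, our bounds differ by a logarithmic factor. We do not determine the effect of energy in the band for $d\ge3$ or $W=1$, nor the rates for means rougher than $V$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
Put $u=|\ell-\ell'|$, $s=(\ell+\ell'+\nu)/2$ and $\omega(t)=\Gamma(t+\lambda)/\Gamma(t+1)\simeq(t+1)^{\lambda-1}$. By Dougall's linearization formula \cite[Section 6.8]{AAR}, $c(\ell,\ell',\nu)$ vanishes unless
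\begin{equation}\label{eq:sel}
u\le\nu\le\ell+\ell'\quad\text{and}\quad\nu-u\text{ is even}.
\end{equation}
In that case, with a constant $c_d>0$ and $c_2=2/\pi$,
\begin{equation}\label{eq:dougall}
c(\ell,\ell',\nu)=c_d\,\frac{(\ell+\lambda)(\ell'+\lambda)}{C_\nu^{(\lambda)}(1)}\,
\frac{\Gamma(s+2\lambda)}{\Gamma(s+\lambda+1)}\,\omega(s-\nu)\,\omega\Bigl(\frac{\nu-u}2\Bigr)\omega\Bigl(\frac{\nu+u}2\Bigr).
\end{equation}
This proves nonnegativity and the claim for $W=1$ and odd $\nu$. Expanding $G_\ell G_\nu$ in the $G_{\ell'}$ and evaluating at $1$ gives $\sum_{\ell'\ge0}c(\ell,\ell',\nu)=Z_\ell$. Hence $\mu_\nu\le n$.

Let $\nu\le L$, so that $s\simeq s-\nu\simeq L$. Since $C_\nu^{(\lambda)}(1)\simeq(\nu+1)^{2\lambda-1}$, every nonzero term with $u\le(\nu+1)/2$ is $\simeq L^{d-1}/(\nu+1)$. If $\nu\ge2W$, this covers all nonzero terms. Together with the identity above, we get $Z_\ell^{-1}\sum_{\ell'\in\Lambda}c(\ell,\ell',\nu)\lesssim\min(1,W/(\nu+1))$.

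For the lower bound, let $w=\min(W,\nu+1)$. Each integer $0\le u\le w/2$ is realized by at least $W/2$ pairs in $\Lambda^2$. Outside the excluded case, $\gtrsim w$ of these integers have the parity of $\nu$. Thus $\mu_\nu\gtrsim WwL^{d-1}/(\nu+1)$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
Fix a nonzero real $\chi\in C_c^\infty(-1/2,1/2)$, and let
\[
f_0(x)=\chi(wx_2)\,\chi''(Tx_3)\,\mathbf 1_{\{x_1>0\}} .
\]
This function is smooth and vanishes off the set $\mathcal S=\{x_1>0,\ |x_2|\le\frac1{2w},\ |x_3|\le\frac1{2T}\}$, which has area $\simeq(Tw)^{-1}$. We have $\|f_0\|_2\simeq(Tw)^{-1/2}$ and $\|f_0\|_{H^m}\lesssim T^m\|f_0\|_2$ for each integer $m$. Interpolation gives the Besov bound. If $T\le W$, then $\|Pf_0P\|_\tr\le n\|f_0\|_1\lesssim nT^{-2}$. From now on, let $T>W$.

\smallskip\noindent\emph{Quantization by Gaussian beams.}
We use coherent states, in the spirit of \cite{Uri}. The beam
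\[
e_\ell(x)=\bigl(Z_\ell\,\omega(\ell)/\sqrt\pi\bigr)^{1/2}(x_1+\mathrm ix_2)^\ell
\]
is a unit vector in the complexification of $\mathcal H_\ell$. Identify $\varrho\in SO(3)$ with the unit tangent vector $(x,v)$ formed by its first two columns. Let $\mathrm d\varrho$ be the Haar probability measure, and put
\[
E_\varrho=\sum_{\ell\in\Lambda}\sqrt{Z_\ell}\;e_\ell\circ\varrho^{-1},\qquad
\Op(f)=\int f(x)\,\langle\,\cdot\,,E_\varrho\rangle E_\varrho\,\mathrm d\varrho .
\]
Then $\|E_\varrho\|_2^2=n$. The geodesic flow for time $t$ multiplies $e_\ell\circ\varrho^{-1}$ by $e^{-\mathrm i\ell t}$. We claim that, for smooth $f$,
\begin{equation}\label{eq:quant}
\|PfP-\Op(f)\|_\tr\le\frac nL\,\|\Delta_{\mathbb S^2}f\|_2 .
\end{equation}

Let $f\in\mathcal H_\nu$ be real with unit norm, and let $\ell'=\ell+u$ with $u\ge0$. The remaining blocks are adjoints of these. Both $P_{\ell'}fP_\ell$ and $P_{\ell'}\Op(f)P_\ell$ depend on $f$ in a rotation-equivariant way. By the Clebsch--Gordan rule, $\mathcal H_\nu$ occurs once in $\mathcal H_{\ell'}\otimes\mathcal H_\ell$ if $u\le\nu\le\ell+\ell'$, and does not occur otherwise. Along a great circle, $f$ has only Fourier modes with the parity of $\nu$. Hence both blocks vanish unless \eqref{eq:sel} holds. When it holds, Schur's lemma gives $P_{\ell'}\Op(f)P_\ell=\xi\,P_{\ell'}fP_\ell$, with $\xi$ independent of $f$.

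To compute $\xi$, take the Hilbert--Schmidt product with $P_{\ell'}fP_\ell$. Since $\int f(\varrho y)f(\varrho y')\,\mathrm d\varrho=G_\nu(\langle y,y'\rangle)$, we obtain
\[
\xi\,c(\ell,\ell',\nu)=\sqrt{Z_\ell Z_{\ell'}}\int e_{\ell'}(y)\,\overline{e_\ell(y)}\,G_\nu(y_1)\,\mathrm dy .
\]
Let $\mathsf P_\nu^u$ be the associated Legendre function. By the addition theorem, the $u$-th Fourier coefficient of $G_\nu(y_1)$ on the circle $y_3=t$ equals $\pi^{-1}\omega(\frac{\nu-u}2)\,\omega(\frac{\nu+u}2)\,\mathsf P_\nu^u(t)/\mathsf P_\nu^u(0)$. By \cite[7.132.1]{GR},
\[
\int_{-1}^1(1-t^2)^{(\ell+\ell')/2}\,\frac{\mathsf P_\nu^u(t)}{\mathsf P_\nu^u(0)}\,\mathrm dt=\frac{\sqrt\pi\,\ell!\,\ell'!}{\Gamma(s+\frac32)\Gamma(s-\nu+1)} .
\]
The coordinate $y_3$ has law $\mathrm dt/2$. Dividing by \eqref{eq:dougall} therefore gives
\[
\xi=\frac{\sqrt{\omega(\ell)\omega(\ell')}\;\ell!\,\ell'!}{\Gamma(s+1)\Gamma(s-\nu+\frac12)}
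=\prod_{i=\ell+1}^{\ell'}\Bigl(1-\frac1{2i}\Bigr)^{1/2}\ \prod_{i=1}^{(\nu-u)/2}\frac{\ell+\frac12-i}{\ell'+i}.
\]
All factors lie in $(0,1]$, so
\[
0\le1-\xi\le\frac u{2L}+\frac{\nu-u}2\cdot\frac\nu L\le\frac{\nu^2}L .
\]
For a general $f$, summing over blocks and degrees gives $\|PfP-\Op(f)\|_\HS^2\le L^{-2}\sum_\nu\nu^4\mu_\nu\|P_\nu f\|_2^2$. Since $\mu_\nu\le n$ and the rank is at most $n$, \eqref{eq:quant} follows. For $f_0$, its right side is $\lesssim nT^{3/2}/(L\sqrt W)\le3nT^{-2}$.

\smallskip\noindent\emph{Integration by parts along geodesics.}
By duality, it remains to show that $|\int f_0(x)\Theta(\varrho)\,\mathrm d\varrho|\lesssim nT^{-2}$, where $\Theta(\varrho)=\langle AE_\varrho,E_\varrho\rangle$ and $\|A\|_\op\le1$. Let $D$ generate the geodesic flow, so that $Dx=v$ and $Dv=-x$. Along each orbit, $\Theta$ is a trigonometric polynomial of degree less than $W$, bounded by $n$. Bernstein's inequality gives $|D^i\Theta|\le nW^i$.

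Put $\vartheta=W/T$. Let $\chi_1$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ off $[-2,2]$. For $y>0$,
\begin{equation}\label{eq:haar}
\int\mathbf 1\{x\in\mathcal S,\ |v_3|\le y\}\,\mathrm d\varrho\lesssim\frac y{TW}.
\end{equation}
So the part of the integral with weight $1-\chi_1(v_3/\vartheta)$ is $\lesssim n\vartheta/(TW)=nT^{-2}$.

In the other part, write $\chi''(Tx_3)=\bigl((Tv_3)^{-1}D\bigr)^2\chi(Tx_3)$. The flow preserves $\mathrm d\varrho$, so we may integrate by parts twice. On the domain of integration, $|Dv_3|=|x_3|\le\vartheta\le|v_3|$ and $|D^2v_3|=|v_3|$. Hence, for $i\le2$,
\[
|D^i(v_3^{-1})|\lesssim|v_3|^{-1},\qquad|D^i\chi_1(v_3/\vartheta)|\lesssim1,\qquad|D^i\chi(Wx_2)|\lesssim W^i .
\]
The new integrand is thus $\lesssim n(\vartheta/v_3)^2\,\mathbf 1\{x\in\mathcal S,\ |v_3|\ge\vartheta\}$. Summing \eqref{eq:haar} over dyadic ranges of $|v_3|$ bounds its integral by a multiple of $n\vartheta/(TW)=nT^{-2}$.
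\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mom}]
\emph{A moment inequality.}
For a kernel $H$ of $k\le3$ observations $(x_i,y_i)$, let $U_k(H)$ be its sum over all ordered $k$-tuples of distinct sample indices. Let $H^\circ$ be $H$ centered in each argument. Decoupling \cite[Theorem 3.1.1]{dG} and \cite[Proposition 2.4]{GLZ}, with maxima over indices bounded by sums, give
\[
\|U_k(H^\circ)\|_{L^m(\mathbb P)}\lesssim m^k\max_{S\subseteq\{1,\dots,k\}}N^{\frac{|S|}m+\frac{k-|S|}2}\Bigl(\E_S\bigl(\E_{S^c}(H^\circ)^2\bigr)^{m/2}\Bigr)^{1/m}.
\]
Here $\E_S$ integrates the arguments in $S$. Centering increases these mixed norms by a factor of at most $2^k$.

Suppose that $H=a(x_1,\dots,x_k)\prod_iy_i^{e_i}$ with $\sum_ie_i\le2$. The sub-Gaussian responses contribute a factor $O(m)$. Interpolating the $L^m$-norm in $x_S$ between $L^2$ and $L^\infty$, we obtain
\begin{equation}\label{eq:U}
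\|U_k(H^\circ)\|_{L^m(\mathbb P)}\lesssim m^4[a],\qquad [a]:=\max_SN^{(k-|S|)/2}\sup_{x_S}\|a(x_S,\cdot)\|_2 .
\end{equation}
By Hoeffding's decomposition, $U_k(H)$ is a sum of components indexed by the sets $S$. The component $S$ has norm $\lesssim m^4N^{k-|S|}[a_S]$, where $a_S$ is the spatial factor of $\E_{S^c}H$.

\smallskip\noindent\emph{Quadratic forms.}
Put $\gamma=Pg$. Then $\|\gamma\|_2\lesssim N^{-1/2}$, and $\|\gamma\|_\infty\lesssim\sqrt{n/N}$ by \eqref{eq:nik}. For a symmetric operator $A=PAP$, let $Q(A)=N^{-1}U_2\bigl(A(x_1,x_2)y_1y_2\bigr)$. By \eqref{eq:nik} and $n\le N$, its spatial factors satisfy
\[
[A]\le N\|A\|_\HS,\qquad[A\gamma]\le\sqrt N\|A\gamma\|_2\lesssim\|A\|_\HS,\qquad|\langle\gamma,A\gamma\rangle|\lesssim\|A\|_\HS/N.
\]
Therefore
\begin{equation}\label{eq:Q}
\|Q(A)\|_{L^m(\mathbb P)}\lesssim m^4\|A\|_\HS .
\end{equation}

\noindent\emph{Expansion of the statistics.}
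Write $\psi_1=\psi(x_1)$ and $K_{12}=K(x_1,x_2)$, and similarly for other indices. Let
\[
H_e=\psi_1K_{12}\,y_1^ey_2\quad(e=0,1),\qquad H_2=\psi_1K_{12}^2\,y_2^2,\qquad H_3=\psi_1K_{12}K_{13}\,y_2y_3 .
\]
Let $\E_1$ integrate the first argument. Separating repeated indices and using $K(x,x)=n$ gives
\begin{align}
\widetilde g(\psi)&=\frac{U_1(\psi y)}N+\frac{U_2(H_0)}{Nn},\qquad
\widetilde h^{\rm c}(\psi)=\frac{U_1(\psi y^2)}N+Q\bigl(P(\M^{-1}\psi)P\bigr),\label{eq:exp}\\
\widetilde h^{\rm a}(\psi)&=\frac{U_1(\psi y^2)}N+\frac{2U_2(H_1)}{Nn}+\frac{U_2(H_2-\E_1H_2)+U_3(H_3-\E_1H_3)}{Nn^2}-\frac{Q(P\psi P)}{n^2}.\notag
\end{align}
For the last identity we used
\[
U_2(\E_1H_2)=(N-1)U_1(y^2\M\psi),\qquad U_3(\E_1H_3)=(N-2)NQ(P\psi P),
\]
and $n^2\int\psi F^2=U_1(y^2\M\psi)+NQ(P\psi P)$.

Since $j<J$, we have $\|\psi\|_\infty\lesssim2^{jd/2}\le\sqrt n$, so $[\psi]\lesssim\sqrt N$. The leading terms thus estimate $g_{j,k}$ and $h_{j,k}$ with error $O(m^4N^{-1/2})$. By \eqref{eq:HS} and Lemma~\ref{lem:spec},
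\[
\|P(\M^{-1}\psi)P\|_\HS^2=\langle\psi,\M^{-1}\psi\rangle\lesssim1/I_j^{\rm c}.
\]
With \eqref{eq:Q}, this proves the bound for $\widetilde h^{\rm c}$.

Next, \eqref{eq:nik} gives $[\psi_1K_{12}]\lesssim N\sqrt n$ and $[\psi_1K_{12}K_{13}]\lesssim N^{3/2}n$. Also $|K|\le n$, $|\M h|\lesssim n$ and $P\psi=0$. For $H_2$ and $H_3$, only components with $1\in S$ remain. The full list is
\[
\begin{array}{c|c|c|c}
\text{kernel}&S&a_S&\text{order of }N^{k-|S|}[a_S]\text{, at most}\\\hline
H_e&\{1,2\}&\psi_1K_{12}&N\sqrt n\\
H_e&\{1\}&\psi\gamma&N\sqrt n\\
H_e&\{2\}&P(\psi g^e)&N^{3/2}\,\mathbf 1_{\{e=1\}}\\
H_e&\varnothing&\langle\psi g^e,\gamma\rangle&N^{3/2}\,\mathbf 1_{\{e=1\}}\\
H_2&\{1,2\}&\psi_1K_{12}^2&Nn^{3/2}\\
H_2&\{1\}&\psi\,\M h&N^{3/2}n\\
H_3&\{1,2,3\}&\psi_1K_{12}K_{13}&N^{3/2}n\\
H_3&\{1,i\},\ i=2,3&\psi_1\gamma(x_1)K_{1i}&N^{3/2}n\\
H_3&\{1\}&\psi\gamma^2&N^{3/2}n
\end{array}
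\]
After division by $Nn$ or $Nn^2$, the components of $H_0$ contribute $O(m^4n^{-1/2})$, and the others contribute $O(m^4\sqrt N/n)$. Finally, \eqref{eq:Q} bounds $Q(P\psi P)/n^2$ by $O(m^4n^{-3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $I_j\le n\lesssim L^d$, the definition of $J$ gives $t_J\gtrsim1$. As $\beta'\ge\beta\theta$, it follows that
\begin{equation}\label{eq:tail}
2^{-J\beta'}\lesssim\Rt_J\le\Rt .
\end{equation}
Let $f$ be $g$ or $h$. By the algebra property, $\|f\|_{B^\beta_{r,q}}\lesssim1$. So the levels $j\ge J$ of $f$ have total $L^p$-norm $\lesssim2^{-J\beta'}\lesssim\Rt$. By clipping, $|\widehat V-V|\le|\widehat h-h|+2C_0|\widehat g-g|$.

(i) There are $O(I_0)$ coefficients below level $J$. Apply Proposition~\ref{prop:mom} and Markov's inequality with $m=3\mathcal L$. For large $\kappa$, every coefficient error is at most $\tau_j/2$, outside an event of probability
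\[
\lesssim I_0e^{-3\mathcal L}\lesssim\min(1,I_0^{-1/2})=\Rt_0 .
\]
On that event the loss is at most $C_0$. Off it, each thresholded coefficient differs from $f_{j,k}$ by at most $\frac32\min(|f_{j,k}|,\tau_j)$.

Let $z_k=2^{jd/2}|f_{j,k}|$ and $\|z\|_{(p)}=2^{-jd/p}\|z\|_{\ell^p}$, so that $\|z\|_{(r)}\lesssim2^{-j\beta}$. By \eqref{eq:synth}, level $j$ contributes $\lesssim\mathcal L^4\|z\wedge t_j\|_{(p)}$. Up to constants, this norm is bounded by each of
\[
t_j,\qquad t_j^{1-\theta}\|z\|_{(r)}^\theta,\qquad2^{jd(1/r-1/p)_+}\|z\|_{(r)},
\]
and hence by $\Rt_j$. Summing over the $J\lesssim\mathcal L$ levels proves (i).

(ii) By \eqref{eq:synth} and Proposition~\ref{prop:mom} with $m=\max(p,3)$, a retained level contributes $\lesssim t_j=\Rt_j$. Since $t_{j+1}\ge2t_j$, these contributions sum to $O(\Rt)$. If $j_1$ is the first omitted level, the bias is $\lesssim2^{-j_1\beta}$. This equals $\Rt_{j_1}$ if $j_1<J$, and is covered by \eqref{eq:tail} otherwise.
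\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:KL}]
Let $\varphi(x)\in\mathbb R^n$ list the harmonics of the band, so that $|\varphi(x)|^2=n$. Put $\Sigma_f=N^{-1}\sum_if(X_i)\varphi(X_i)\varphi(X_i)^\top$ and $\Sigma=\Sigma_1$. Identifying $PfP$ with its matrix, we have
\begin{equation}\label{eq:Sigma}
\E\Sigma_f=PfP,\qquad\E\|\Sigma_f-PfP\|_\HS^2\le\frac{n^2}N\|f\|_2^2,\qquad\E(\Sigma-\Id)^2=\frac{n-1}N\Id .
\end{equation}
Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the range of the Gram matrix $(K(X_i,X_{i'})/N)_{i,i'}$. Given the design, the data are a function of $\Pi Y$, where $Y=(Y_i)$. This vector is centered Gaussian, and its covariance has spectrum in $[3/4,5/4]$ on the range of $\Pi$. So the conditional divergence is $\lesssim\|\Pi D_f\Pi\|_\HS^2$, where $D_f=\operatorname{diag}(f(X_i))$.

The Gram matrix and $\Sigma$ have the same nonzero eigenvalues. Write $\Pi=\Pi_1+\Pi_2$, where $\Pi_1$ is the spectral projection for $[1/2,\infty)$ and $\Pi_2$ is that for $(0,1/2)$. The singular value decomposition of the matrix with rows $\varphi(X_i)$ gives $\|\Pi_1D_f\Pi_1\|_\HS\le2\|\Sigma_f\|_\HS$. Therefore
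\[
\|\Pi D_f\Pi\|_\HS^2\le4\|\Sigma_f\|_\HS^2+2\sum_if(X_i)^2(\Pi_2)_{ii}.
\]
The first term is controlled by \eqref{eq:HS} and \eqref{eq:Sigma}.

For the second, a rotation of the whole design leaves $\Pi_2$ unchanged. Hence $\E[(\Pi_2)_{ii}\mid X_i]$ is constant, and the sum has expectation $\|f\|_2^2\,\E\operatorname{rank}\Pi_2$. Finally, $\operatorname{rank}\Pi_2\le4\|\Sigma-\Id\|_\HS^2$, whose expectation is at most $4n^2/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:tail}, $\Rt\simeq\max_{j\le J}\Rt_j$. Moreover, $2^J\le L$ and $\Rt_{j+1}\simeq\Rt_j$. It is therefore enough to prove the lower bound $\Rt_j$ when $T=2^j$ lies between a large constant and $L$.

\smallskip\noindent\emph{Odd perturbations.}
Take a nonzero smooth $b$ supported in $[1/2,1]$, and a large constant $A_0$. Choose $M\simeq T^d$ points such that $\pm z_1,\dots,\pm z_M$ are $A_0/T$-separated. Put
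\[
\phi_k=T^{-d/2}\bigl(\Psi_{b,T}(\cdot,z_k)-\Psi_{b,T}(\cdot,-z_k)\bigr).
\]
By \eqref{eq:loc}, these functions satisfy \eqref{eq:synth} for $p=1,\infty$, and hence for all $p$. Now apply \eqref{eq:loc} to $b^2$. It shows that their Gram matrix is a multiple $\simeq1$ of the identity, plus a symmetric matrix with absolute row sums $O(A_0^{-d-1})$. Its inverse is therefore bounded on every $\ell^p$. The dual form of \eqref{eq:synth} then gives
\begin{equation}\label{eq:riesz}
\Bigl\|\sum_ka_k\phi_k\Bigr\|_p\simeq T^{d(1/2-1/p)}\|a\|_{\ell^p}.
\end{equation}
Each $\phi_k$ contains only odd degrees in $[T/2,T]$. By Lemma~\ref{lem:spec}, $\langle\phi_k,\M\phi_k\rangle\lesssim I_j^{\rm c}$, also when $W=1$.

\smallskip\noindent\emph{Amplitude and sparsity.}
If $p\le r$ or $t_j\le T^{-\beta}$, take $t=\min(t_j,T^{-\beta})$ and $M_0=M$. Otherwise take
\[
t=\min(t_j,T^{-\beta+d/r}),\qquad M_0=\min\bigl(M,\lfloor T^d(T^{-\beta}/t)^r\rfloor\bigr)\ge1 .
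\]
In both cases,
\[
t\le\min(1,t_j),\qquad t(M_0/T^d)^{1/r}\lesssim T^{-\beta},\qquad t(M_0/T^d)^{1/p}\gtrsim\Rt_j .
\]
For $\upsilon\in\{0,1\}^{M_0}$, let $V_\upsilon=1+c_0tT^{-d/2}\sum_{k\le M_0}\upsilon_k\phi_k$. If $c_0$ is small, these functions lie in $\mathcal V$ and take values in $[3/4,5/4]$. By Proposition~\ref{prop:KL}, neighbouring vertices have divergence $\lesssim c_0^2t^2T^{-d}I_j\le c_0^2$. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, every estimator of $\upsilon$ has worst-case expected Hamming loss $\gtrsim M_0$.

By \eqref{eq:riesz}, vertices at Hamming distance $H$ are at $L^p$-distance $\gtrsim\Rt_jH/M_0$. Rounding $\widetilde V$ to the nearest $V_\upsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Here $n=W(2L+W)\le3LW$. If $N\ge L^{2\alpha}$, then $n^2/N\lesssim W^2$, while $nW\ge W^3$. In that case \eqref{eq:explicit} reduces to
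\begin{equation}\label{eq:R2}
\Rt\simeq n^{-\frac\beta{2\beta+2}}+(nW)^{-\frac\beta{2\beta+3}} .
\end{equation}

\noindent\emph{Upper bound.}
The projection $\gamma=Pg$ satisfies $\|\gamma\|_2\lesssim L^{-\alpha}$. If $N\le L^{2\alpha}$, Theorem~\ref{thm:upper}(ii) applies with a larger $R$. If $\delta=1$, a constant estimator suffices. So assume $N>L^{2\alpha}$ and $\delta<1$, which gives $N\|\gamma\|_2^2\lesssim n\delta$.

Fix an integer $1\le T\le L$ and put $\mu=n\min(1,W/T)$. Let $\psi$ range over the harmonics $Y_{\nu,m}$ with $\nu<T$, so that $\sum_\psi\psi^2=T^2$. Estimate $g$ by $\sum_\psi\widetilde g(\psi)\psi$ and $h$ by $\sum_\psi\widetilde h^{\rm c}(\psi)\psi$, and clip and combine as in Step 4. The identities \eqref{eq:exp} remain valid. We sum over $\psi$ the second moments of their Hoeffding components.

Since $P\psi=0$, the statistic $\widetilde g(\psi)$ is unbiased. The total variance is
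\[
\lesssim T^2\bigl(N^{-1}+n^{-1}+N\|\gamma\|_2^2/n^2\bigr)\lesssim T^2/n .
\]
For $h$, let $A_\psi=\mu_\nu^{-1}P\psi P$. The total variance is
\[
\lesssim\frac{T^2}N+\sum_\psi\|A_\psi\|_\HS^2+N\sum_\psi\|A_\psi\gamma\|_2^2 .
\]
The first sum is $\lesssim T^2/\mu$. The operator $\sum_m(PY_{\nu,m}P)^2$ commutes with rotations. Taking traces, it acts on $\mathcal H_\ell$ as the scalar $Z_\nu Z_\ell^{-1}\sum_{\ell'\in\Lambda}c(\ell,\ell',\nu)$, which is $\lesssim Z_\nu\mu_\nu/n$ by Lemma~\ref{lem:spec}. So the last term is $\lesssim\delta T^2/\mu$.

The bias of $\widetilde h^{\rm c}(\psi)$ is $(N-1)\mu_\nu^{-1}\langle\psi,\gamma^2\rangle$. By \cite[(4.1)]{Sog}, an $L^2$-normalized harmonic of degree at least $T$ has $L^2$-norm $\lesssim T^{-1/2}$ on every ball of radius $1/T$. By the Cauchy--Schwarz inequality over $\ell\in\Lambda$, the integral of $\gamma^2$ over such a ball is $\lesssim(\mu/n)\|\gamma\|_2^2$. Let $\Psi$ be the operator with kernel \eqref{eq:loc}, with $b=1$ on $[0,1]$. Then
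\[
\sum_\psi\langle\psi,\gamma^2\rangle^2\le\|\Psi(\gamma^2)\|_1\|\Psi(\gamma^2)\|_\infty\lesssim T^2\,\frac\mu n\,\|\gamma\|_2^4 .
\]
The total squared bias is therefore $\lesssim n\delta^2T^2/\mu$.

With $\eta=n^{-1/2}+\delta$, the risk is $\lesssim T^{-\beta}+\eta\,T\max(1,T/W)^{1/2}$. Choose
\[
T\simeq\min\bigl\{\eta^{-\frac1{\beta+1}},\ (W/\eta^2)^{\frac1{2\beta+3}}\bigr\},
\]
which is compatible with $1\le T\le L$. By \eqref{eq:R2}, the risk is $\lesssim\Rt+\mathcal E$.

\smallskip\noindent\emph{Lower bound: the perturbation.}
Theorem~\ref{thm:lower} gives the term $\Rt$. If $N<L^{2\alpha}$, then $\delta\le1/n$ and $\mathcal E\le n^{-\beta/(2\beta+2)}\lesssim\Rt$. If $N\ge L^{2\alpha}$ and $\delta\le n^{-1/2}$, then $\mathcal E\lesssim\Rt$ by \eqref{eq:R2}. So assume $\delta>n^{-1/2}$.

Put $T=\mathcal E^{-1/\beta}\ge1$ and $w=\min(W,T)$. Then
\begin{equation}\label{eq:bal}
T^{-\beta}=\delta\,T^{3/2}w^{-1/2}.
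\end{equation}
If $T>W$, then $T^5\le T^{2\beta+3}=W/\delta^2\le3LW^2$. Hence $T^3\le3L$, and $T^7=(T^5)^{1/2}(T^3)^{3/2}\le9L^2W$. Thus Lemma~\ref{lem:ridge} applies in all cases, and $T\lesssim L$.

Let $f=c_0T^{-\beta}f_0/\|f_0\|_2$ and $A=PfP$, with $c_0$ small. By Lemma~\ref{lem:ridge} and \eqref{eq:bal},
\[
\|f\|_2=c_0\mathcal E,\qquad\|A\|_\op\le\|f\|_\infty\lesssim\|f\|_{B^\beta_{2,q}}\lesssim c_0,\qquad\|A\|_\tr\lesssim c_0n\delta .
\]

\noindent\emph{Lower bound: two mixtures.}
As in \cite{WBCL}, we hide a change of variance in a random mean. Write $A=A_+-A_-$ for the positive and negative parts, and let $g=N^{-1/2}\zeta^\top\varphi$. Under the first hypothesis, $V=1$ and $\zeta\sim\mathcal N(0,A_+)$. Under the second, $V=1+f$ and $\zeta\sim\mathcal N(0,A_-)$. Under both,
\[
\E\|g\|^2_{B^\alpha_{2,q}}\lesssim L^{2\alpha}\|A\|_\tr/N\lesssim c_0 .
\]
So conditioning the priors on $\|g\|_{B^\alpha_{2,q}}\le R$ changes the laws of the data by $O(c_0)$ in total variation.

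Under the unconditioned priors, and given the design, $\sqrt N\,(\widehat a_{\ell,m})$ is centered Gaussian. Its covariance is $\Sigma+\Sigma A_+\Sigma$ under the first hypothesis and $\Sigma+\Sigma_f+\Sigma A_-\Sigma$ under the second. The difference is $\Sigma_f-\Sigma A\Sigma$.

Let $\Omega=\{\|\Sigma-\Id\|_\op\le1/2\}$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tro} gives $\mathbb P(\Omega^c)\le2n\,e^{-N/(10n)}$. This is small for large $L$, because $N/n\ge\delta L^{2\alpha}\ge L/2$. On $\Omega$, both covariances have spectrum in a fixed compact subset of $(0,\infty)$. There the conditional divergence is
\[
\lesssim\|\Sigma_f-A\|_\HS^2+\|(\Sigma-\Id)A\|_\HS^2 .
\]
By \eqref{eq:Sigma} and $\|A\|_\HS^2\le n\|f\|_2^2$, the expectation of this bound is $\lesssim c_0^2(n^2/N)T^{-2\beta}$. Using $\alpha\ge\beta>1$ and \eqref{eq:bal},
\[
\frac{n^2}N\,T^{-2\beta}\le\frac n{\delta L^{2\alpha}}\,T^{-\beta-1}=\frac n{L^{2\alpha}}\Bigl(\frac Tw\Bigr)^{1/2}\lesssim L^{2-2\alpha}\le1 .
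\]
By Pinsker's inequality, for small $c_0$ and large $L$, the two conditioned mixtures are within $1/2$ in total variation. Their variance functions are at distance $c_0\mathcal E$. Le Cam's two-point argument gives a risk $\gtrsim\mathcal E$.
\end{proof}

\end{document}
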